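# The Exact Limits of the Stability of Causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding variables to a causal model can change what the Halpern-Pearl (HP) definition counts as a cause, even if every relation among the old variables is preserved. Halpern (2016a) gave a sequence of such *conservative extensions* along which one verdict alternates forever, and showed that a normality assumption prevents this. Here the possible behaviors are determined exactly. For an arbitrary initial model, three conditions are shown to be necessary and sufficient for a sequence of verdicts to be realizable, simultaneously for all contexts, all effects $Y=y$, and all three variants of the HP definition. With normality, Halpern's stability theorem is proved under a weaker hypothesis and given an exact converse. Under his own hypothesis, the non-causes that can become causes are characterized. It is also shown how many extra variables are needed to return to the original HP definition, and exactly when extra variables can replace normality.

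## 1 Introduction

Structural equations let us define actual causation precisely, but only relative to a choice of variables. A modeler who looks more closely at a situation will find more variables, and would like to know which of her earlier causal judgments are safe. Concerns of this kind were raised by Strevens (2008), Halpern and Hitchcock (2010), and Eberhardt (2014).

For the HP definition, the basic results are due to Halpern (2016a). His Theorem 6.1 exhibits a chain of conservative extensions in which an event is alternately a cause and a non-cause. His Theorem 6.3 shows that, if it is abnormal for new variables to violate their equations, then a cause in the extension must include a cause in the old model. His Theorem 4.4 shows that an event that is a cause by the original definition (Halpern and Pearl 2001), but not by the updated one (Halpern and Pearl 2005), can be made a non-cause by adding variables.

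Later work introduced a third, *modified*, definition and considered its stability (Halpern 2015, 2016b). Beckers (2021) proposed stricter notions of equivalence between models, and Gallow (2021) designed a different theory of causation with invariance in mind. As far as I know, none of this work determines which changes conservative extensions can produce in a given model.

In this paper I determine them. The main result, Theorem 4.2, describes every possible history of causal verdicts. For a single effect $Y=y$, it says the following.

> Along any chain of conservative extensions, each modified cause of $Y=y$ in the initial model has a conjunct that is an updated cause at *every* stage. Apart from minimality, and the fact that descendants of $Y$ cannot be causes, there is no other constraint on the updated causes.

Thus alternation is possible for every event $X=x$ that is neither a modified cause nor downstream of $Y$. One binary variable per step is enough (Theorem 5.2). This also strengthens Halpern's Theorem 4.4, whose proof may use one variable for each witness. Correcting all the verdicts of the original definition at once takes $\Theta(n)$ new variables in the worst case, for a model with $n$ variables (Theorem 5.3).

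I then sharpen Halpern's Theorem 6.3 in three ways. Its conclusion holds even if new variables may violate their equations in normal worlds, provided that they do not produce new changes in the old variables there (Theorem 6.4). Under this weaker hypothesis, all possible histories can again be described (Theorem 6.5). Under Halpern's hypothesis, his necessary condition for a non-cause to become a cause can be replaced by a necessary and sufficient one (Theorem 6.6).

Section 2 fixes the definitions, and Section 3 illustrates the two devices used in the proofs. Section 4 proves the classification, Section 5 counts variables, and Section 6 treats normality. Section 7 concludes.

## 2 Review

### 2.1 Causal models

A *causal model* $M$ has a set of exogenous variables and a finite set $\mathcal V$ of endogenous variables. Each $V\in\mathcal V$ has a finite range with at least two values, and an equation $F_V$ giving its value in terms of the other variables. A *context* $\vec u$ is a setting of the exogenous variables, and a *world* is a setting of $\mathcal V$.

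A variable $X$ is a *parent* of $Y$ if $F_Y$ depends on $X$ in some context. Ancestors and descendants are defined from this relation. All models are recursive: $\mathcal V$ has a *causal order*, that is, a total order in which parents precede their children.

Fix a context. A variable $V$ *obeys* its equation in a world $s$ if $s_V$ is the value that $F_V$ gives at $s$. An intervention $\vec W\gets\vec w$ results in the unique world where $\vec W=\vec w$ and all other variables obey their equations. The empty intervention results in the *actual world* $a$.

Say that $V$ is *actual* in $s$ if $s_V=a_V$. To *freeze* $V$ is to set it to $a_V$. The value of $V$ depends only on the interventions made on $V$ and its ancestors. If these are all freezings, then $V$ is actual.

For each $V$, choose a value $b_V\ne a_V$. Let $\bar F_V$ equal $F_V$ wherever $F_V\neq a_V$, and $b_V$ elsewhere. Thus $\bar F_V$ never takes the value $a_V$.

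### 2.2 The definitions of causality

Let $\varphi$ be a Boolean combination of events $V=v$ that is true in $a$. Since a cause must actually occur, I identify a candidate cause $\vec X=\vec x$ with the set $\vec X$.

Consider a triple $(\vec W,\vec w,\vec x')$ with $\vec W\cap\vec X=\emptyset$. Its *world* is the result of $[\vec X\gets\vec x',\vec W\gets\vec w]$. For $\vec W'\subseteq\vec W$ and $\vec Z'\subseteq\mathcal V-\vec W$, the *test* $(\vec W',\vec Z')$ is the intervention that sets $\vec W'$ as in $\vec w$ and freezes $\vec X\cup\vec Z'$. The test *succeeds* if $\varphi$ is true after it. Note that the variables in $\vec W-\vec W'$ follow their equations in a test.

**Definition 2.1:** Suppose that $\varphi$ is false in the world of $(\vec W,\vec w,\vec x')$. The triple is

- an *original witness* for $\vec X$ if all tests with $\vec W'=\vec W$ succeed;
- an *updated witness* if all tests succeed;
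- a *modified witness* if $\vec w$ consists of actual values.

An original, updated, or modified *cause* of $\varphi$ is a minimal set with a witness of that kind.

The first two conditions are AC2(b′) and AC2(b) of Halpern (2016a). Modified witnesses are updated witnesses, and updated witnesses are original witnesses. Some variable of $\vec X$ is non-actual in the world of any witness, since the test $(\vec W,\emptyset)$ succeeds. In particular, $\emptyset$ has no witness.

Except in Theorem 6.4, $\varphi$ is $Y=a_Y$ for some variable $Y$. I then speak of *causes of $Y$*, and consider only sets $\vec X$ not containing $Y$. Every witness for such a set has $Y\notin\vec W$.

**Lemma 2.2:**

(a) *Original causes are singletons* (Eiter and Lukasiewicz 2002).

(b) *Each variable in a modified cause is, by itself, an updated cause* (Halpern 2015, Theorem 2.3).

(c) *A cause of $Y$ of any of the three kinds consists of ancestors of $Y$.*

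Part (c) holds because a non-ancestor can be dropped from $\vec X$ without affecting $Y$.

### 2.3 Conservative extensions

A model $M'$ is a *conservative extension* of $M$ if it has the same exogenous variables, contains the variables of $\mathcal V$ with the same ranges, and has the following property. In every context, for every $V\in\mathcal V$, each intervention on all of $\mathcal V-\{V\}$ gives $V$ the same value in both models. I call the variables in $\mathcal V$ *old* and the other endogenous variables of $M'$ *new*.

**Lemma 2.3:** *Let $M'$ be a conservative extension of $M$.*

(a) *Every intervention on old variables gives the old variables the same values in both models* (Halpern 2016a, Lemma 4.3).

(b) *If $X$ is an ancestor of $Y$ in $M$, then it is one in $M'$* (Beckers 2021, Theorem 2).

A *chain* is a finite or infinite sequence $M_0,M_1,\ldots$ in which each model conservatively extends its predecessor.

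## 3 Two Examples

The first example shows how a cause can be removed, and what removing it costs.

**Example 3.1:** In the bogus prevention story (Hiddleston 2005; Hitchcock 2007), an assassin withholds poison ($A=1$), a bodyguard supplies an antidote ($B=1$), and the victim survives ($Y=1$). The equation is $Y=A\lor B$. Both $A$ and $B$ are updated causes, and the only modified cause is $\{A,B\}$.

Halpern and Hitchcock (2015) add a variable $N=\neg A\land B$ and put $Y=A\lor N$. Since $N$ can be frozen at 0, $B$ is no longer a cause. I call a variable used in this way a *guard*.

But freezing $N$ also makes $A$ a modified cause. By Lemma 2.3(a), this witness survives all further extensions. So once $B$ has been removed in this way, $A$ can never be removed. ∎

To create a cause, Halpern (2016a) adds a variable whose non-actual value changes the equation for the effect. I call this a *switch*. By letting a switch act on other equations too, we can create causes with several conjuncts.

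**Example 3.2:** Consider binary variables with the equations
$$K=0,\quad X_1=\neg K,\quad X_2=1,\quad N=K\land X_1,\quad Y=\neg K\lor(N\land X_2).$$
The set $\{X_1,X_2\}$ has the updated witness $(\{K,N\},(1,1),(0,0))$ for $Y=1$. Indeed, a test that sets $K$ has $N=X_2=1$, and any other test has $K=0$.

A witness for $X_1$ or $X_2$ alone must set $K$ to 1. For $X_2$, the test $(\{K\},\emptyset)$ then fails. For $X_1$ there is not even an original witness: if $N\in\vec W$, then $X_1$ does not affect $Y$, and otherwise freezing $N$ gives $Y=0$.

So $\{X_1,X_2\}$ is an updated cause, although $X_1$ is not an original cause. ∎

This example contradicts Theorem 2.2.3(c) of Halpern (2016b), restated as Theorem 3 by Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026). That statement says that *every* conjunct of an updated cause is an original cause. What is true is that *some* conjunct is, and the next section shows that no more can be said.

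## 4 Which Histories Are Possible?

### 4.1 The classification

**Definition 4.1:** A *profile* for $Y$ over $\mathcal V$ is a triple $(\mathcal A,\mathcal C,O)$, where $\mathcal A$ and $\mathcal C$ are antichains of nonempty subsets of $\mathcal V-\{Y\}$, and $O\subseteq\mathcal V-\{Y\}$. It *mentions* the variables that occur in any of its three components. It is *coherent* if

- $\{X\}\in\mathcal C$ whenever $X$ belongs to a member of $\mathcal A$, and
- every member of $\mathcal C$ intersects $O$.

A model whose variables include $\mathcal V$ determines a profile for each context and each $Y\in\mathcal V$. Here $\mathcal A$ lists the modified causes of $Y$ contained in $\mathcal V$, $\mathcal C$ lists the updated causes contained in $\mathcal V$, and $O$ lists the variables of $\mathcal V$ that are original causes.

Say that a set *covers* a family if some member of the family is a subset of it.

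**Theorem 4.2:** *Let $M_0$ be a model with endogenous variables $\mathcal V$. For each stage $i$ of a finite or infinite sequence, each context $\vec u$, and each $Y\in\mathcal V$, let a profile $(\mathcal A_i,\mathcal C_i,O_i)^{\vec u,Y}$ over $\mathcal V$ be given, those at stage 0 being the profiles of $M_0$. There is a chain $M_0,M_1,\ldots$ with exactly these profiles if and only if the following conditions hold.*

- **H1.** *Every profile is coherent.*
- **H2.** *For all $\vec u$, $Y$, and $i$, each member of $\mathcal A_i^{\vec u,Y}$ covers $\mathcal A_{i+1}^{\vec u,Y}$.*
- **H3.** *$M_0$ has a causal order in which, for each $Y$, every variable mentioned in any profile for $Y$ precedes $Y$.*

The heart of the proof is the construction of a single step.

**Lemma 4.3:** *Let $M$ have $n$ endogenous variables and a causal order $\prec$. For each context and each $Y\in\mathcal V$, let $(\mathcal A_Y,\mathcal C_Y,O_Y)$ be a coherent profile mentioning only predecessors of $Y$, such that every modified cause of $Y$ in $M$ in that context covers $\mathcal A_Y$. Then $M$ has a conservative extension with these profiles that has $2n+1$ new variables and a causal order extending $\prec$.*

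**Proof:** Add a switch $K$ with range $\{0\}\cup\mathcal V$. For each old $Y$, add a binary guard $N_Y$ and a variable $Y^*$ with the same range as $Y$. Put $K$ first, followed by the blocks $(N_Y,Y^*,Y)$ in the order $\prec$.

I define the equations one context at a time. In a world of the new model, let
$$\Gamma=\{V\in\mathcal V:V=a_V\},\qquad \Delta=\{V\in\mathcal V:V\ne a_V\text{ and }V\ne V^*\}.$$
Say that $Y$ is *alarmed* if $\Delta$ covers $\mathcal A_Y$. The equation for $K$ is $K=0$, and the equation for each old $Y$ is $Y=Y^*$. The remaining equations are as follows, with $F_Y$ and $\bar F_Y$ evaluated at the old variables.

| Case | $N_Y=1$ iff | Value of $Y^*$ |
|---|---|---|
| $K=0$ | $Y$ is alarmed and $F_Y=a_Y$ | $\bar F_Y$ if $Y$ is alarmed and $N_Y=0$; otherwise $a_Y$ |
| $K=Y$ | $\Gamma$ covers $\mathcal C_Y$ | $a_Y$ if $N_Y=1$ and $\Gamma\cap O_Y\ne\emptyset$; otherwise $b_Y$ |
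| other $K$ | never | $b_Y$ |

Each equation depends only on earlier variables.

*The extension is conservative.* Consider any intervention on old variables, so that $K=0$. I show by induction along $\prec$ that $Y^*=F_Y$. If $Y$ is alarmed, this is immediate from the first row.

If $Y$ is not alarmed, we must show that $F_Y=a_Y$. Let $D$ consist of the members of $\Delta$ that precede $Y$. By the induction hypothesis, each old predecessor of $Y$ outside $D$ is actual or obeys its equation in $M$. So we can reproduce the values of all these predecessors in $M$ by setting $D$ to its current values and freezing the predecessors that are actual.

If $F_Y\ne a_Y$, this is a modified witness for $D$ in $M$. Then $D$ includes a modified cause and hence covers $\mathcal A_Y$, contradicting the assumption that $Y$ is not alarmed. This completes the induction.

In the actual world of the extension, $K=0$, and $N_Y=0$ and $Y^*=a_Y$ for all $Y$. Now fix $Y$.

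*The prescribed sets have witnesses.* For $A\in\mathcal A_Y$, freeze $N_Y$ and the variables $V^*$ with $V\in A$, and set each $V\in A$ to $b_V$. Then $Y$ is alarmed and non-actual, so $A$ has a modified witness.

For the other two definitions, use the contingency $[K\gets Y,N_Y\gets1]$, and set each $V\in\vec X$ to $b_V$. All old variables other than $Y$ are then non-actual, and hence so is $Y$.

If $\vec X=\{X\}$ with $X\in O_Y$, the second row shows that all tests with $\vec W'=\vec W$ succeed. So $X$ has an original witness.

If $\vec X\in\mathcal C_Y$, consider any test. If it sets $K$, then $\vec X\subseteq\Gamma$, so $N_Y=1$ whether or not $N_Y$ is set. Since $\vec X$ intersects $O_Y$, the test succeeds. If it does not set $K$, then everything before $N_Y$ is actual, so $Y$ is not alarmed and the test again succeeds. So $\vec X$ has an updated witness.

*There are no other causes.* Let $(\vec W,\vec w,\vec x')$ be an original witness for $\vec X\subseteq\mathcal V-\{Y\}$, with world $s$. Neither $Y$ nor $Y^*$ is in $\vec W$, since otherwise $\vec X$ could not affect $Y$. Also $s_K\in\{0,Y\}$, since otherwise the test $(\vec W,\emptyset)$ would fail.

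Suppose first that $s_K=0$. Then $N_Y=0$ in $s$, and some $A\in\mathcal A_Y$ is contained in $\Delta$. Each variable in $A$ violates its equation in $s$, so it has been set to a non-actual value. If the witness is a modified witness, it follows that $A\subseteq\vec X$.

In any case, I claim that $A$ intersects $\vec X$. If not, then $A\subseteq\vec W$. Consider the test that sets all of $\vec W$ and freezes everything else except $Y$ and $Y^*$. After this test, $K=N_Y=0$. Each $V\in A$ has the value $s_V$, while $V^*$ has the value $s_{V^*}$ or $a_V$, and both differ from $s_V$. Thus $Y$ is alarmed and the test fails, proving the claim. By coherence, $\vec X$ therefore covers $\mathcal C_Y$ and intersects $O_Y$.

Suppose next that $s_K=Y$. Then $\vec w$ sets $K$ to $Y$, so the witness is not a modified witness. It must also set $N_Y$ to 1, for otherwise a test with $\vec W'=\vec W$ could hold $N_Y$ at 0.

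With $K=Y$, the values of the old variables outside $\vec X\cup\{Y\}$ do not depend on the setting of $\vec X$. So $\vec X$ must intersect $O_Y$ in order to affect $Y$. If the witness is an updated witness, the test $(\{K\},\emptyset)$ succeeds. After this test $\Gamma-\{Y\}=\vec X$, so $\vec X$ covers $\mathcal C_Y$.

We have shown that sets with modified witnesses cover $\mathcal A_Y$, sets with updated witnesses cover $\mathcal C_Y$, and sets with original witnesses intersect $O_Y$. Since $\mathcal A_Y$ and $\mathcal C_Y$ are antichains, the minimal sets with witnesses are exactly those prescribed. ∎

**Proof of Theorem 4.2:** Suppose that the chain exists. The first coherence condition is Lemma 2.2(b). For the second, an updated cause has an original witness, so it includes an original cause, which is a singleton. H2 holds because modified witnesses persist, by Lemma 2.3(a).

By Lemmas 2.2(c) and 2.3(b), a causal order of $M_i$, restricted to $\mathcal V$, satisfies H3 for all stages up to $i$. There are only finitely many orders on $\mathcal V$, so one of them works for all stages.

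Conversely, assume H1–H3. Suppose that $M_i$ has been constructed, with a causal order extending the one in H3. For $Y\in\mathcal V$, let $Q_Y$ consist of the predecessors of $Y$ in $M_i$ that are not in $\mathcal V$, and let $\mathcal Q_Y=\{\{Q\}:Q\in Q_Y\}$. In each context, prescribe for $Y$ the profile
$$(\mathcal A_{i+1}\cup\mathcal Q_Y,\ \mathcal C_{i+1}\cup\mathcal Q_Y,\ O_{i+1}\cup Q_Y).$$
This profile is coherent. A modified cause of $Y$ in $M_i$ either intersects $Q_Y$ or belongs to $\mathcal A_i$, so by H2 it covers the first component.

For variables outside $\mathcal V$, prescribe the profiles that they already have in $M_i$. Lemma 4.3, applied to $M_i$, now gives a model $M_{i+1}$ whose profiles over $\mathcal V$ are the required ones. ∎

### 4.2 A single effect

From now on, when a model, a context, and an effect $Y$ are fixed, $P$ denotes the set of variables other than $Y$ that are not descendants of $Y$. It contains the parents of $Y$ and the parents of each of its own members.

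**Corollary 4.4:** *Fix $M_0$, $\vec u$, and $Y$. Let $\mathcal C_0,\mathcal C_1,\ldots$ be antichains of nonempty subsets of $P$, where $\mathcal C_0$ lists the updated causes of $Y$ in $M_0$. These are the updated causes contained in $\mathcal V$ along some chain if and only if*
$$T=\{X:\{X\}\in\mathcal C_i\text{ for all }i\}$$
*intersects every modified cause of $Y$ in $M_0$. The same holds for original causes, if each $\mathcal C_i$ consists of singletons.*

**Proof:** Given a chain and $A_0\in\mathcal A_0$, H2 gives sets $A_0\supseteq A_1\supseteq\cdots$ with $A_i\in\mathcal A_i$. They are finite and nonempty, so they have a common element. By coherence, this element is in $T$.

Conversely, at each stage $i\geq1$ prescribe the profile $(\{\{X\}:X\in T\},\mathcal C_i,\bigcup\mathcal C_i)$, and leave the profiles for all other pairs of context and effect unchanged. H1 and H2 are immediate. For H3, take a causal order that lists $P$ before $Y$. ∎

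## 5 How Many Variables Are Needed?

### 5.1 Changing one verdict

Fix $M$, $\vec u$, and $Y$. Write $v$ for a setting of $P$, and $F_Y(v)$ for the resulting value of $Y$ in context $\vec u$. Let $H$ be a set of settings that contains the actual setting $a_P$ and on which $F_Y=a_Y$.

Define $M[H]$ by adding a binary guard $N$. In every context, $N=1$ iff $v\notin H$ and $F_Y(v)=a_Y$. In context $\vec u$, put
$$Y=\begin{cases}a_Y&\text{if }v\in H\text{ or }N=1,\\ \bar F_Y(v)&\text{otherwise.}\end{cases}$$
In other contexts $Y$ keeps its equation. When $N$ obeys its equation, $Y=F_Y(v)$, so $M[H]$ is a conservative extension. The actual value of $N$ is 0.

**Lemma 5.1:** *Let $(\vec W,\vec w,\vec x')$ be an original witness in $M[H]$ for a subset of $P$. The restriction of its world to $P$ is not in $H$. The setting that agrees with $\vec w$ on $\vec W\cap P$ and is actual elsewhere is in $H$.*

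**Proof:** In the world of the witness $Y$ is non-actual, so $v\notin H$ and $N=0$. Now set $\vec W$ to $\vec w$ and freeze the rest of $P\cup\{N\}$. This test has $N=0$ and succeeds, so its setting of $P$ lies in $H$. ∎

**Theorem 5.2:** *Let $X\ne Y$. The following statements hold for both the original and the updated definition.*

(a) *If $\{X\}$ is a modified cause of $Y$, then it is a cause in every conservative extension.*

(b) *If $X$ is a descendant of $Y$, then it is a cause in none.*

(c) *Otherwise, every sequence of verdicts on whether $X$ is a cause of $Y$ occurs at stages $1,2,\ldots$ of a chain that starts at $M$ and adds one binary variable per step.*

**Proof:** Parts (a) and (b) follow from Lemmas 2.2(c) and 2.3. For (c), it suffices to obtain each verdict with one binary variable, in such a way that $X$ remains in case (c).

To make $X$ a cause, add a binary switch with equation $K=0$. When $K=0$, $Y$ keeps its equation. When $K=1$, let $Y$ be $a_Y$ if $X$ is actual and $b_Y$ otherwise. Then $(\{K\},1,b_X)$ is an updated witness. A modified witness for $X$ would leave $K=0$, and so would give a modified witness in $M$.

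To make $X$ a non-cause, let $H$ consist of all settings of $P$ that result from setting $X$ to some value and freezing some other variables of $P$. Since $X$ has no modified witness, $F_Y=a_Y$ on $H$. The only member of $H$ in which $X$ is actual is $a_P$.

Suppose that $X$ has an original witness in $M[H]$. By the second assertion of Lemma 5.1, $\vec w$ is actual on $\vec W\cap P$. But then the world of the witness restricts to a member of $H$, contradicting the first assertion. So $X$ has no witness of any kind.

Neither construction makes $X$ a descendant of $Y$. ∎

Halpern's Theorem 4.4 removes an original cause on the assumption that it is not an updated cause. Theorem 5.2 does so with one variable, and under the weakest possible assumption.

### 5.2 Changing all verdicts

Removing one unwanted cause may create others. To dispense with AC2(b) in favor of AC2(b′), we want a single extension that gets all the verdicts right. Call a conservative extension $M'$ of $M$ a *repair* if, in every context and for all old $X\neq Y$, $\{X\}$ is an original cause of $Y$ in $M'$ iff it is an updated cause of $Y$ in $M$.

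**Theorem 5.3:** *Every model with $n$ endogenous variables has a repair with $2n+1$ new variables. For every even $n\ge4$, some model with $n$ binary variables has no repair with fewer than $n/2-1$ new variables, whatever their ranges.*

**Proof:** For each context and effect, let $\mathcal S$ be the family of singleton updated causes. By Lemma 2.2, we can apply Lemma 4.3 to the profiles $(\mathcal S,\mathcal S,\bigcup\mathcal S)$. This gives the upper bound.

For the lower bound, let $n=2k+2$, and take the variables $X,T_1,S_1,\ldots,T_k,S_k,Y$, with
$$X=1,\qquad T_1=0,\qquad S_i=T_i\land X,\qquad T_{i+1}=S_i.$$
Let $Y=0$ iff $S_j=1$ and $T_j\land X=0$ for some $j$. In the actual world, all $T_i$ and $S_i$ are 0, and $Y=1$.

Neither $X$ nor any $T_i$ is an updated cause of $Y$. A witness would have to set some $S_j$ to 1, and the test $(\{S_j\},\emptyset)$ would fail. So none of them is an original cause in a repair $M'$.

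A causal order of $M'$ has $T_1\prec S_1\prec T_2\prec\cdots\prec S_k\prec Y$. It suffices to show that, for each $i$, some new variable lies between $T_i$ and $S_i$. Suppose that this fails for $i$.

Call an intervention in $M'$ *robust* if it gives $Y=1$ no matter which of the remaining variables are frozen. If a robust intervention freezes a variable $V\neq Y$ that is not an original cause, then it stays robust when the value assigned to $V$ is changed. Otherwise the rest of the intervention, together with the offending freezings, would give an original witness for $V$.

Now $[T_i\gets0,X\gets1]$ is robust, and hence so is $[T_i\gets1,X\gets1]$. Under the latter intervention, everything before $T_i$ is actual, and only $X$ can lie between $T_i$ and $S_i$. Thus further freezings do not change the predecessors of $S_i$. By Lemma 2.3(a), $S_i=1$ unless $S_i$ itself is frozen.

It follows that $[T_i\gets1,X\gets1,S_i\gets1]$ is robust, and hence so is $[T_i\gets1,X\gets0,S_i\gets1]$. But this last intervention gives $Y=0$ in $M$, contradicting Lemma 2.3(a). ∎

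## 6 Stability with Normality

An *extended* model has, in addition, a preorder $\succeq$ on worlds (Halpern and Hitchcock 2015). Fix a context $\vec u$, and call $s$ *normal* if $s\succeq a$. A *normal witness* is an updated witness whose world is normal. In this section, an unqualified *cause* is a minimal set with a normal witness.

Lemma 2.2(c) remains true for these causes. A non-ancestor of $Y$ can be moved from $\vec X$ into $\vec W$ without changing the world of the witness or the success of the tests.

### 6.1 Can extra variables replace normality?

Halpern (2016a, Section 5) leaves open whether the work done by normality can always be done by extra variables. Corollary 4.4, applied to a sequence with two terms, and Lemma 2.2(b) give an exact answer.

**Corollary 6.1:** *Let $\mathcal C$ list the causes of $Y$ in an extended model. The underlying model has a conservative extension in which the updated causes of $Y$ contained in $\mathcal V$, computed without normality, are exactly $\mathcal C$ if and only if every modified cause of $Y$ in the underlying model contains some $X$ with $\{X\}\in\mathcal C$.*

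The condition already fails in Example 3.1. If the world with poison, no antidote, and a dead victim is abnormal, then neither $A$ nor $B$ is a cause. Extra variables can reproduce either of these verdicts, but no conservative extension reproduces both.

### 6.2 A weaker condition for stability

For extended models, Halpern also requires a conservative extension to satisfy the following condition.

- **CE.** In every context, an intervention on old variables results in a normal world of $M$ iff it results in a normal world of $M'$.

Call such an extension *equation-respecting* if, in context $\vec u$, every new variable obeys its equation in every normal world. This is the hypothesis of his stability theorem. I replace it by one that does not require new variables to obey their equations.

**Definition 6.2:** A conservative extension $M'$ of an extended model $M$ is *tame* if, in context $\vec u$, the following conditions hold for every normal world $s$ of $M'$, where $t$ is the restriction of $s$ to $\mathcal V$.

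- **T1.** The world $t$ is normal in $M$.
- **T2.** Each old variable that is non-actual in $s$ and obeys its $M'$-equation in $s$ also obeys its $M$-equation in $t$.

The *lift* of a world $t$ of $M$ is the world of $M'$ that results from setting all old variables as in $t$.

**Lemma 6.3:** *An old variable obeys its $M'$-equation in the lift of $t$ iff it obeys its $M$-equation in $t$. Every equation-respecting extension is tame, and its normal worlds are the lifts of the normal worlds of $M$.*

**Proof:** An old variable $V$ obeys its equation in the lift iff setting the other old variables as in $t$ gives $V=t_V$ in $M'$. By conservativity, this holds iff $V$ obeys its equation in $t$. A world in which all new variables obey their equations is a lift, so the remaining assertions follow from CE. ∎

Tameness is strictly weaker. If all worlds are equally normal, then no extension with a new variable is equation-respecting. But a conservative extension is then tame whenever its new variables can only block changes, in the sense that each old $V$ has an equation that always returns $F_V$ or $a_V$.

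**Theorem 6.4:** *Let $M'$ be a tame extension of $M$, and let $\vec X$ and $\varphi$ involve only old variables. If $\vec X$ has a normal witness for $\varphi$ in $M'$, then it has one in $M$. Consequently, if $\vec X$ is a cause of $\varphi$ in $M'$, then some subset of $\vec X$ is a cause of $\varphi$ in $M$.*

**Proof:** Let $(\vec W,\vec w,\vec x')$ be the witness, let $s$ be its world, and let $t$ be the restriction of $s$ to $\mathcal V$. Define its *projection* by keeping $\vec x'$ and the settings of $\vec W\cap\mathcal V$, and also freezing every old variable outside $\vec X\cup\vec W$ that is actual in $s$.

An old variable not set by the projection is non-actual in $s$ and obeys its $M'$-equation there. By T2, it obeys its $M$-equation in $t$. So the world of the projection is $t$, which falsifies $\varphi$ and is normal by T1.

Each test of the projection is also a test of the given witness, with the additional freezings counted in $\vec Z'$. It involves only old variables, so it succeeds in $M$ by Lemma 2.3(a). ∎

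### 6.3 The converse

Fix an extended model, a context $\vec u$, and an effect $Y$. Let $\mathcal W$ be the family of subsets of $P$ with a normal witness. Call a normal witness *anchored* if $\vec w$ is actual on $\vec W\cap P$, and let $\mathcal B$ be the family of subsets of $P$ with an anchored witness.

An anchored witness remains a normal witness in every conservative extension. Its world is still normal by CE and still falsifies the effect by Lemma 2.3(a), and its tests assign non-actual values only to descendants of $Y$. Note also that if a normal witness in a tame extension is actual on $\vec W\cap P$, then so is its projection.

**Theorem 6.5:** *Let $\mathcal W$ and $\mathcal B$ be computed in $M_0$. Let $\mathcal C_0,\mathcal C_1,\ldots$ be antichains, where $\mathcal C_0$ lists the causes of $Y$ in $M_0$. These are the causes of $Y$ contained in $\mathcal V$ along some chain of tame extensions if and only if, for all $i$,*

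- **N1.** $\mathcal C_i\subseteq\mathcal W$;
- **N2.** *every member of $\mathcal C_{i+1}$ covers $\mathcal C_i$;*
- **N3.** *every member of $\mathcal B$ covers $\mathcal C_i$.*

**Proof:** N1 and N2 are necessary by Theorem 6.4 and Lemmas 2.2(c) and 2.3(b). N3 is necessary because anchored witnesses persist. For sufficiency, I first prove the following claim about an arbitrary extended model $M$.

*Claim.* For each $\mathcal G\subseteq\mathcal W$, there is a tame extension in which no variable of $P$ is a descendant of $Y$, every member of $\mathcal G$ has a normal witness, and every subset of $P$ with a normal witness either covers $\mathcal G$ or belongs to $\mathcal B$.

For each $C\in\mathcal G$, choose a normal witness in $M$, with world $t^C$. Start with $M[\{a_P\}]$, and add a switch $K$ with range $\{0\}\cup\mathcal G$ and equation $K=0$. (If $\mathcal G$ is empty, omit $K$.) When $K=C$ in context $\vec u$, make two changes:

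- each $V\in C$ has a constant equation $V=c_V$, where $c_V\ne t^C_V$;
- $Y=a_Y$ if all variables in $C$ are actual, and $Y=t^C_Y$ otherwise.

The underlying extension is conservative, and no variable of $P$ has become a descendant of $Y$.

Let $s^C$ extend $t^C$ by $K=C$ and $N=1$. Compare the lifts and the worlds $s^C$ with one another by applying $\succeq$ to their restrictions. Make each remaining world comparable only to itself. The equations of the new variables do not depend on the context, so neither do the lifts. Thus CE holds in all contexts.

T1 is clear, and T2 holds at lifts by Lemma 6.3. At $s^C$, the variables in $C$ violate their new equations, $Y$ obeys its old equation, and the other old variables have unchanged equations. So the extension is tame.

For $C\in\mathcal G$, add $K\gets C$ and $N\gets1$ to the chosen witness. The resulting world is $s^C$. A test that sets $K$ succeeds because $C$ is frozen. A test that sets $N$ but not $K$ succeeds because $N=1$. A test that sets neither is a test of the old witness. So $C$ has a normal witness.

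Now let $\vec X\subseteq P$ have a normal witness. If its world is a lift, then $K=0$ in that world and in all tests. Lemma 5.1 shows that $\vec w$ is actual on $\vec W\cap P$, and projecting gives $\vec X\in\mathcal B$.

Otherwise its world is some $s^C$, and $\vec w$ sets $K$ to $C$. Suppose that $V\in C-\vec X$. Since $V$ violates its equation in $s^C$, it is in $\vec W$. The tests $(\{K\},\emptyset)$ and $(\{K,V\},\emptyset)$ give $V$ the distinct values $c_V$ and $t^C_V$. One of these values is non-actual, so one of the tests fails. Hence $C\subseteq\vec X$, proving the claim.

Assume N1–N3. Construct $M_i$ from $M_{i-1}$ by applying the claim with $\mathcal G=\bigcup_{j\ge i}\mathcal C_j$. The members of $\mathcal G$ have normal witnesses in $M_{i-1}$, by N1 if $i=1$ and by the previous step otherwise.

Suppose that a subset of the initial set $P$ has a normal witness in $M_i$. If it covers $\mathcal G$, then it covers $\mathcal C_i$ by N2. If not, it has an anchored witness in $M_{i-1}$ and, by repeated projection, in $M_0$. It then covers $\mathcal C_i$ by N3. Since all members of the antichain $\mathcal C_i$ have normal witnesses, they are exactly the causes. ∎

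### 6.4 Equation-respecting extensions

Halpern's Example 6.6 shows that a conjunction can become a cause even in an equation-respecting extension. I now determine when this can happen. For a world $t$ of $M$, let $D(t)$ consist of the variables in $P$ that are non-actual in $t$ and violate their equations there.

**Theorem 6.6:** *Let $\vec X\subseteq P$.*

(a) *If $\vec X$ is a cause of $Y$ in $M$, then it is a cause in every equation-respecting extension iff $\vec X\in\mathcal B$.*

(b) *$\vec X$ is a cause of $Y$ in some equation-respecting extension iff no proper subset of $\vec X$ is in $\mathcal B$, and $\vec X$ has a normal witness in $M$ whose world $t$ satisfies the following condition:*

$(*)$ *either $\vec X\subseteq D(t)$, or some variable in $D(t)-\vec X$ has no ancestor in $\vec X-D(t)$.*

*One new variable suffices to remove a cause in (a), and two suffice in (b).*

**Proof:** For (a), a cause in $\mathcal B$ keeps its witness, and its proper subsets acquire none, by Theorem 6.4. Conversely, the construction in the claim above with $\mathcal G=\emptyset$ is equation-respecting, and in it only members of $\mathcal B$ have normal witnesses among the subsets of $P$.

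For necessity in (b), suppose that $\vec X$ is a cause in an equation-respecting extension $M'$. No proper subset is in $\mathcal B$, since anchored witnesses persist. Take a normal witness $(\vec W,\vec w,\vec x')$ in $M'$. Its world $s$ is the lift of the world $t$ of its projection. Suppose that $(*)$ fails for $t$.

Let $X_1$ be the first member of $\vec X-D(t)$ in a causal order of $M'$. Let $I$ consist of the variables up to and including $X_1$, and put $\vec X'=\vec X-\{X_1\}$. Since $X_1$ is an ancestor of $Y$ in $M'$, the old variables of $I$ lie in $P$. Since $(*)$ fails, $I$ is disjoint from $D(t)-\vec X$. By Lemma 6.3, each variable in $I-\vec X'$ is therefore actual in $s$ or obeys its $M'$-equation there.

Form a triple for $\vec X'$ whose contingency consists of $\vec W-I$ and the variables of $I-\vec X'$ that are actual in $s$, with all values taken from $s$. Its world is $s$. Each of its tests $(\vec W',\vec Z')$ leaves all of $I$ actual, so it results in the same world as the test $(\vec W'-I,\vec Z'-I)$ of the witness for $\vec X$. Thus $\vec X'$ has a normal witness, contradicting minimality.

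For sufficiency, take a normal witness whose world $t$ satisfies $(*)$, and let $R=\vec X-D(t)$. Start with $M[\{a_P\}]$, and give $N$ a third value. Its equation now returns 2 when $P$ is set as in $t$, and is otherwise unchanged. When $N=2$ in context $\vec u$, let $Y=a_Y$ if all of $\vec X$ is actual, and $Y=t_Y$ otherwise.

If $R\ne\emptyset$, choose $V_0\in D(t)-\vec X$ with no ancestor in $R$, and add a variable $K$ with equation $K=V_0$. In context $\vec u$, each $V\in R$ takes the value $b_V$ if $K\ne V_0$, and otherwise follows its old equation. By the choice of $V_0$, the model is recursive, and neither $K$ nor $N$ is an ancestor of $V_0$.

When the new variables obey their equations, the old equations are recovered. Compare lifts by their restrictions, and make each other world comparable only to itself. This gives an equation-respecting conservative extension.

Add $N\gets2$ to the witness for $\vec X$. Its world is the lift of $t$. Tests that set $N$ succeed because $\vec X$ is frozen. In the other tests $N$ obeys its equation, and freezing $K$ has no effect on other variables because $R$ is frozen. These tests therefore succeed as they do in $M$. So $\vec X$ has a normal witness.

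Finally, suppose that a proper subset $\vec X'$ has a normal witness $(\vec W,\vec w,\vec x')$, with world $s$. Clearly $\vec w$ does not set $N$ to 1. If it does not set $N$ to 2 either, then the test used in Lemma 5.1 shows that $\vec w$ is actual on $\vec W\cap P$. Projecting then gives $\vec X'\in\mathcal B$, contrary to assumption.

So $\vec w$ sets $N$ to 2. Since $s$ is a lift, it agrees with $t$ on $P$. By Lemma 6.3, the variables in $D(t)$ violate their equations in $s$, so $D(t)\subseteq\vec X'\cup\vec W$. Choose $V\in\vec X-\vec X'$. There are three cases.

- If $V\in D(t)$, then $V\in\vec W$. Use the test $(\{N,V\},\emptyset)$.
- If $V\in R$ and $K\in\vec W$, use $(\{N,K\},\emptyset)$. Here $K=t_{V_0}$ while $V_0$ is actual, so $V=b_V$.
- If $V\in R$ and $K\notin\vec W$, use $(\{N,V_0\},\{K\})$, noting that $V_0\in\vec W$. Here $V_0=t_{V_0}$ while $K$ is actual, so again $V=b_V$.

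In each case $N=2$ and $V$ is non-actual, so the test fails. Thus $\vec X$ is minimal. ∎

**Remark 6.7:** Stability depends on using AC2(b). Let $M$ have the equations $X=1$, $B=1$, and $Y=B$, with all worlds equally normal. Add $N=\neg X\land\neg B$, put $Y=B\lor(N\land X)$, and take the normal worlds to be the lifts. This extension is equation-respecting. Yet $X$, which was irrelevant to $Y$, now has the original witness $(\{B,N\},(0,1),0)$, whose world is normal.

## 7 Conclusions

The modified definition governs what can happen to the other two. Without normality, a modeler who adds variables conservatively must keep one conjunct of each modified cause as a cause at all stages, and is otherwise limited only by minimality and acyclicity. In tame extensions, anchored witnesses play the same role, and there is one further restriction: no set can acquire a normal witness that it previously lacked.

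These results have two limitations. Apart from Theorem 6.4, they concern effects of the form $Y=y$, and I do not have a classification for arbitrary Boolean effects. Also, the variables constructed here need not describe anything natural, and their equations may be large. The theorems say exactly how much protection conservativity provides. Any further stability must come from additional constraints on models, such as those proposed by Beckers (2021).
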